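# On the Time–Accuracy Trade-off of ℓ₀-constrained Minimization: Approximation Schemes, Optimal Exponents, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue (2018) showed that a smooth, restricted strongly convex loss can be minimized over $k$-sparse vectors to error $\epsilon$ in time proportional to $Q^k$. Here $Q=1+\tilde l/\epsilon$, and $\tilde l$ is the gap between the sparse and unconstrained optima. We study how far this trade-off can be improved. For convex losses that also have a Lipschitz Hessian, we lower the exponent from $k$ to $2k/3$ and prove a matching unconditional lower bound in the oracle model. For least squares, we remove $\tilde l$ altogether: a $(1-\xi)$-approximation of the best explained variance can be found in randomized time $O(\kappa/\xi)^{2k}\,\mathrm{poly}(d)$, where $\kappa$ is the ratio of the global smoothness constant to the restricted strong convexity constant. With a larger dependence on $k$ and $\kappa$, the exponent of $1/\xi$ drops to $ck$ for every $c>2\omega/3$, where $\omega$ is the matrix multiplication exponent. Any $c<2\omega/3$ would refute the $k$-Clique hypothesis, even for $\kappa$ arbitrarily close to $1$.

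## 1 INTRODUCTION

Given a convex loss $l:\mathbb R^d\to\mathbb R$ and an integer $k\le d$, we study $\ell_0$-constrained minimization:
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ l(x)\qquad\text{subject to}\quad\|x\|_0\le k.\tag{1}$$
Let $x^*$ be an optimal solution and $\tilde l:=l(x^*)-\inf l$. A $k$-sparse $x$ is an *$\epsilon$-error solution* if $l(x)\le l(x^*)+\epsilon$. It is a *$(1-\xi)$-approximation* if $l(0)-l(x)\ge(1-\xi)(l(0)-l(x^*))$.

Sakaue (2018) treated (1) as weakly modular maximization and derived a fixed-parameter tractable (FPT) algorithm. His Corollary 1 finds an $\epsilon$-error solution with constant probability by repeating a randomized greedy algorithm
$$\Big(\kappa'\cdot\frac{\tilde l+\epsilon}{\epsilon}\Big)^k\tag{2}$$
times. The factor $\kappa'$ lies between $\kappa$ and $\kappa^2$, for the condition number $\kappa$ defined in Section 1.2.

This result leaves two questions. The first is whether the exponent $k$ is necessary for the losses that motivate it, such as the square and logistic losses. The second concerns $\tilde l$. When many features are weakly informative, $\tilde l$ can exceed the best $k$-sparse gain by a factor of order $d/k$. Then (2) is no better than exhaustive search, even for a constant-factor approximation. Is the dependence on $\tilde l$ necessary?

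### 1.1 Our Contribution

All the algorithms below are randomized and assume convexity, global smoothness, and restricted strong convexity.

**Optimal Time–Accuracy Trade-off.** For losses with a Lipschitz Hessian, we reduce the exponent of $(\tilde l+\epsilon)/\epsilon$ to $2k/3$ (Theorem 3). The running time remains single-exponential in $k$. No algorithm that accesses such losses through values, gradients, Hessians, and support-restricted minimizers has a smaller exponent (Theorem 4).

**Approximation Scheme for Least Squares.** For quadratic losses, we obtain a $(1-\xi)$-approximation in time $O(\kappa/\xi)^{2k}\mathrm{poly}(d)$, with no dependence on $\tilde l$ (Theorem 1). For fixed $\kappa$ and $\xi$, this is polynomial up to $k=O(\log d)$. This scheme is our main technical result, and Theorem 3 is built on it.

**Hardness for Least Squares.** Allow an arbitrary dependence on $k$ and $\kappa$. Then accuracy $\xi$ can be reached at cost $\xi^{-ck}\mathrm{poly}(d)$ for every $c>2\omega/3$ (Theorem 2), and under the $k$-Clique hypothesis for no $c<2\omega/3$ (Theorem 5).

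### 1.2 Notation and Definitions

For $S\subseteq[d]$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. We write $\|\cdot\|$ for the Euclidean and operator norms, and $p(S):=\sum_{j\in S}p_j$. Running times count real arithmetic operations and random draws. The degree of $\mathrm{poly}(d)$ never depends on $k$. Our algorithms succeed with probability at least $1/2$, so the best of $\lceil\log_2\delta^{-1}\rceil$ runs succeeds with probability at least $1-\delta$.

**Conditioning.** Throughout, $l$ is convex, bounded below, and $\nu$-smooth on $\mathbb R^d$. It is also $\mu$-strongly convex on every coordinate subspace of dimension at most $2k$. We set $\kappa:=\nu/\mu$, which is $\nu_d/\mu_{2k}$ in Sakaue's notation.

**Accuracy Parameters.** For $\epsilon$-error solutions, a bound $\Lambda\ge\tilde l+\epsilon$ is given, and $Q:=\Lambda/\epsilon$. If $\nabla^2l$ is $\rho$-Lipschitz, we use the scale-free parameter $\chi:=\rho\sqrt\Lambda/\mu^{3/2}$. The constants $\mu,\nu,\rho$ are known to the algorithm.

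**Queries.** A *point query* returns $l$, $\nabla l$, and $\nabla^2l$ at a point. A *set query* returns the minimizer of $l$ among vectors supported on a given set, with the same data at that minimizer. When measuring time, we assume that queries with support size at most $k$ take $\mathrm{poly}(d)$ time.

**Quadratic Instances.** If $l$ is quadratic, then $l(0)-l(x)$ is a positive multiple of
$$f(x)=2b^\top x-x^\top Hx,\qquad 0\preceq H\preceq\kappa I,\qquad H_{SS}\succeq I\quad(|S|\le2k).$$
We call $(H,b,k)$ a *quadratic instance*. Let $\langle x,y\rangle_H:=x^\top Hy$ and $\|x\|_H^2:=\langle x,x\rangle_H$. For $|S|\le2k$, the *fit* $x^S$ maximizes $f$ among vectors supported on $S$. Let $F(S):=f(x^S)$ and $F^*:=\max_{|S|\le k}F(S)$. The normal equations give, for every $y$ supported on $S$,
$$F(S)=\|x^S\|_H^2\ge\|x^S\|^2,\qquad b^\top y=\langle x^S,y\rangle_H,\qquad f(y)=F(S)-\|y-x^S\|_H^2.\tag{3}$$

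To *contract* a set $B$ is to maximize out its coordinates. This yields the set function $F(B\cup\cdot)-F(B)$ and replaces $H$ by its Schur complement $H'$. Since $y^\top H'y=\min_{\mathrm{supp}(w)\subseteq B}\|y+w\|_H^2$, the result is a quadratic instance with sparsity $k-|B|$ and the same $\kappa$.

### 1.3 Related Work

The closest work is Sakaue (2018), whose FPT algorithm comes from Skowron (2017). Neagu et al. (2026) refined Sakaue's multi-stage greedy guarantees. We know of no later improvement of the accuracy exponent in (2).

Known polynomial-time guarantees lose a factor depending on a restricted condition number, either in value (Das and Kempe, 2018; Elenberg et al., 2018) or in sparsity (Shalev-Shwartz et al., 2010; Axiotis and Sviridenko, 2021). Lin et al. (2026) proved that the sparsity loss is essentially necessary for least squares under a Small-Set Expansion hypothesis. Das and Kempe (2008) gave an approximation scheme for well-conditioned covariance matrices of constant bandwidth. Theorem 1 requires no such sparsity pattern. Gupte and Vaikuntanathan (2021) and Price et al. (2022) proved fine-grained lower bounds for sparse and robust regression in terms of the input dimensions. Our bounds concern the accuracy and hold for condition numbers close to $1$.

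Our proofs use several known techniques:

- region growing (Leighton and Rao, 1999);
- the duality gap of the Frank–Wolfe method (Jaggi, 2013);
- splitting a solution into components of a bounded-degree graph (Cai et al., 2006);
- reduction to triangle detection (Nešetřil and Poljak, 1985; Williams, 2005);
- hiding a set or a bump from an oracle algorithm (Nemhauser and Wolsey, 1978; Nemirovski and Yudin, 1983).

## 2 APPLICATIONS

Our results cover both losses used in Sakaue's experiments. Let $A\in\mathbb R^{n\times d}$ have rows $a_i$.

**Sparse Regression.** The loss $\|y-Ax\|^2$ is quadratic, so $\chi=0$. Here $\kappa$ is the largest eigenvalue of $A^\top A$ divided by its smallest $2k$-sparse eigenvalue, which we assume is positive. A $(1-\xi)$-approximation attains a $1-\xi$ fraction of the best explained variance.

**Sparse Classification.** Consider $\frac1n\sum_i\log(1+e^{-y_ia_i^\top x})+\frac\lambda2\|x\|^2$ with $y_i=\pm1$ and $\lambda>0$. The second and third derivatives of $\log(1+e^{-t})$ are at most $1/4$ and $1/10$ in absolute value. Hence we may take
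$$\mu=\lambda,\qquad\nu=\lambda+\frac{\|A\|^2}{4n},\qquad\rho=\frac{\|A\|^2\max_i\|a_i\|}{10n},\qquad\Lambda=\log2+\epsilon.$$

## 3 FIXED-PARAMETER ALGORITHMS

### 3.1 Approximation Scheme for Least Squares

**Theorem 1.** *There is an absolute constant $C$ such that, for every quadratic instance and $\xi\in(0,1]$, a $(1-\xi)$-approximation can be found with probability at least $1/2$ in time $(C\kappa/\xi)^{2k}\mathrm{poly}(d)$.*

A natural approach is to follow the large entries of $H$. However, entries of order $1/k$ can matter collectively, and a row can contain order $k^2$ of them. This approach therefore costs $k^{\Theta(k)}$. We instead follow a random linear combination of all the columns chosen so far.

> **Grow.** Draw a standard complex Gaussian $g\in\mathbb C^d$ and a uniform $j\in[d]$. Set $S=\{j\}$. While $|S|<k$, add one $j\notin S$, chosen with probability $|(Hg_S)_j|^2/(\kappa^2\|g_S\|^2)$, or stop with the remaining probability. List every set visited.

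**Lemma 1.** *Let $\eta\in(0,1]$. The support of any $k$-sparse $x$ has a partition into possibly empty sets $O_1,O_2$ with $|\langle x_{O_1},x_{O_2}\rangle_H|\le2\eta\|x\|^2$ and $|O_2|\le2k/3$. Moreover, either $|O_1|\le2k/3$, or Grow lists $O_1$ with probability at least $d^{-1}(\eta/4\kappa)^{2k}$.*

Thus each part of the optimum can be searched for by recursion or by Grow. Searching for the parts separately is not enough, because the two vectors found may explain the same variance. We therefore compute a distribution for each part and penalize its mean. For a finitely supported distribution $\pi$ on vectors, let
$$\Phi(\pi):=\mathbb E_\pi f(y)-\|\mathbb E_\pi y\|_H^2.$$
If $y_1\sim\pi_1$ and $y_2\sim\pi_2$ are independent, then
$$\mathbb Ef(y_1+y_2)=\mathbb Ef(y_1)+\mathbb Ef(y_2)-2\langle\mathbb Ey_1,\mathbb Ey_2\rangle_H\ge\Phi(\pi_1)+\Phi(\pi_2).\tag{4}$$

Write $f_u(y):=f(y)-2\langle u,y\rangle_H$, which is the objective with $b$ replaced by $b-Hu$. Let $\mathcal Y\ni\emptyset$ be a family of sets of size at most $s\le k$. An *$\eta$-solver* for $(\mathcal Y,s)$ takes $u$ and returns an $s$-sparse fit $y$ for $f_u$ such that
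$$f_u(y)\ge\max_{P\in\mathcal Y}\ \max_{\mathrm{supp}(z)\subseteq P}f_u(z)-\eta\max_{\|z\|_0\le s}f_u(z).$$

**Lemma 2.** *Let $\eta\in(0,1]$. With $M=\lceil\eta^{-2}\rceil$ calls to an $\eta$-solver, one can compute a distribution $\pi$ on at most $M$ $s$-sparse vectors and a probability vector $p$ on $[d]$ such that*
$$f(y)\le\Phi(\pi)+\kappa\,p(P)\|y\|^2+14\eta F^*$$
*for every $P\in\mathcal Y$ and every $y$ supported on $P$.*

In words, either $\pi$ can replace a part of the optimum, or sampling from $p$ is likely to reveal an optimal coordinate. Algorithm 1 tries both.

> **Algorithm 1:** Approx$(H,b,k,\xi)$
>
> 1. If $k\le8$, use exhaustive search. Otherwise set $\eta=\xi/35$. Let $\Sigma$ consist of $\lfloor2k/3\rfloor$, $k$, and the multiples of $\lceil\eta k/\kappa\rceil$ in $[0,k]$.
> 2. Let $\mathcal C$ contain $\emptyset$ and all sets listed in $\lceil2d(4\kappa/\eta)^{2k}\rceil$ runs of Grow.
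> 3. For each $s\in\Sigma$, compute $(\pi_s,p_s)$ by Lemma 2.
>    - If $s\le2k/3$, the family is all sets of size at most $s$. The solver takes the best of $\lceil\log_2(6M|\Sigma|)\rceil$ runs of Approx$(H,b-Hu,s,\eta)$.
>    - Otherwise, the family is $\{P\in\mathcal C:|P|\le s\}$, and the solver enumerates it.
> 4. For every two atoms of the distributions $\pi_s$, possibly equal, fit $f$ on the union of their supports. Record the $k$ coordinates of largest magnitude.
> 5. Repeat $\lceil4\kappa|\Sigma|/\eta\rceil$ times: draw $j$ from $|\Sigma|^{-1}\sum_sp_s$, contract $\{j\}$, and run Approx with $k-1$ and $\xi$. Record the returned support together with $j$.
> 6. Return the fit on the best recorded set.

Appendix A proves both lemmas and Theorem 1. Replacing the enumeration in Step 3 by triangle detection gives the following bound (Appendix B).

**Theorem 2.** *For every fixed $c>2\omega/3$, a $(1-\xi)$-approximation for a quadratic instance can be found with probability at least $1/2$ in time $(2k\kappa)^{O(k)}\xi^{-ck}\mathrm{poly}(d)$.*

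### 3.2 Improved Time–Accuracy Trade-off

**Theorem 3.** *Suppose that $l$ satisfies the conditions of Section 1.2 and has a Lipschitz Hessian. Let*
$$\beta:=C'\kappa\,Q^{2/3}\min\{Q,\ \kappa+\chi^2\}^{1/3},$$
*where $C'$ is an absolute constant. An $\epsilon$-error solution can be found with probability at least $1/2$ using $\beta^k$ queries and $\beta^k\mathrm{poly}(d)$ time.*

Since $\beta\le C'\kappa Q$, this never exceeds Sakaue's running time by more than $2^{O(k)}\mathrm{poly}(d)$. For quadratic losses, $\beta=O((\kappa^2Q)^{2/3})$.

The algorithm samples coordinates, as Sakaue's does, but only until the remaining gap is at most some $\tau\ge\epsilon$. This costs about $\Lambda/\tau$ per coordinate. It then applies Theorem 1 to the second-order model of $l$, which costs about $(\tau/\epsilon)^2$ per coordinate. The two costs balance at $\tau\approx\epsilon Q^{1/3}$. At this scale the Taylor error is also of order $\epsilon$. Appendix C gives the proof, along with the following consequence of Theorem 2.

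**Corollary 1.** *For quadratic losses and every fixed $c>2\omega/(2\omega+3)$, an $\epsilon$-error solution can be found with probability at least $1/2$ in time $(2k\kappa)^{O(k)}Q^{ck}\mathrm{poly}(d)$.*

## 4 HARDNESS RESULTS

### 4.1 Losses with a Lipschitz Hessian

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Fix $\kappa>1$ and $\chi>0$, and let $Q$ be sufficiently large in terms of them. Suppose that a randomized algorithm finds an $\epsilon$-error solution with probability at least $1/2$ on every instance, of any dimension, with parameters at most $\kappa,\chi,Q$. Then for every $t\in[k]$, its worst-case number of point and set queries is at least*
$$2^{-k-1}\Big(\frac{c_0t}{k}(\chi Q)^{2/3}\Big)^{k-t+1}-1.$$
*This holds even if the losses are $\mu$-strongly convex on all of $\mathbb R^d$.*

With $t=1$, Theorems 3 and 4 show that the query complexity is $\Theta(Q^{2k/3})$ for fixed $k$, $\kappa>1$, and $\chi>0$. Taking $t$ to be a small fraction of $k$ gives nearly the same exponent with a base independent of $k$.

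*Proof sketch.* We start with a quadratic for which all supports of size $k$ tie, and hide a smooth bump near one fit. Since $\tilde l$ is of order $d$, keeping $\chi$ fixed allows a bump of height about $d^{-1/2}$. Thus $Q\approx d^{3/2}$. See Appendix D.1. ∎

### 4.2 Least Squares

One point query determines a quadratic, so a lower bound for least squares must be computational. The algorithm of Nešetřil and Poljak (1985) detects a $k$-clique in time $n^{(\omega/3+o(1))k}$. The *$k$-Clique hypothesis* (see Abboud et al., 2015), in the form we use, says that no randomized algorithm runs in time $g(k)n^{ck+O(1)}$ for a function $g$ and a constant $c<\omega/3$.

**Theorem 5.** *Fix $\kappa>1$ and $c>0$, and consider quadratic losses whose Hessians have condition number at most $\kappa$.*

1. *A randomized $(1-\xi)$-approximation algorithm with time $g(k)\xi^{-ck}\mathrm{poly}(d)$ yields a randomized $k$-Clique algorithm with time $g'(k)n^{ck/2+O(1)}$.*
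2. *A randomized $\epsilon$-error algorithm with time $g(k)Q^{ck}\mathrm{poly}(d)$ yields one with time $g'(k)n^{3ck/2+O(1)}$.*

*Hence the $k$-Clique hypothesis, in the same machine model, forces $c\ge2\omega/3$ in the first case and $c\ge2\omega/9$ in the second.*

*Proof sketch.* An adjacency matrix can have norm of order $n$, but random signs reduce this to $O(\sqrt n)$. A well-conditioned Hessian can therefore encode each edge with weight about $n^{-1/2}$. A fixed clique receives only positive signs with a probability that depends on $k$ alone. See Appendix D.2. ∎

## 5 CONCLUSION

For convex losses with a Lipschitz Hessian, the accuracy exponent in Sakaue's trade-off can be lowered to $2k/3$, and in the oracle model it can go no lower. For least squares with relative error, $\tilde l$ is unnecessary, and the threshold exponent is $2\omega k/3$ under the $k$-Clique hypothesis.

We have not determined the exponent of $Q$ for least squares. Under the same hypothesis, its threshold lies between $2\omega k/9$ and $2\omega k/(2\omega+3)$. Our absolute constants are also large, and practical versions of the algorithms remain to be found.

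## References

- Abboud, A., Backurs, A., and Vassilevska Williams, V. (2015). If the current clique algorithms are optimal, so is Valiant's parser. *FOCS*.
- Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*; arXiv:2006.14571.
- Cai, L., Chan, S. M., and Chan, S. O. (2006). Random separation: A new method for solving fixed-cardinality optimization problems. *IWPEC*.
- Das, A. and Kempe, D. (2008). Algorithms for subset selection in linear regression. *STOC*.
- Das, A. and Kempe, D. (2018). Approximate submodularity and its applications. *JMLR*.
- Elenberg, E. R., Khanna, R., Dimakis, A. G., and Negahban, S. (2018). Restricted strong convexity implies weak submodularity. *Ann. Statist.*
- Gupte, A. and Vaikuntanathan, V. (2021). The fine-grained hardness of sparse linear regression. arXiv:2106.03131.
- Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.
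- Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*.
- Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
- Neagu, R.-M., Pemmaraju, S., and Adhikari, B. (2026). Unified weakly modular function guarantees. arXiv:2612.22912.
- Nemhauser, G. L. and Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nešetřil, J. and Poljak, S. (1985). On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*
- Price, E., Silwal, S., and Zhou, S. (2022). Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354.
- Sakaue, S. (2018). On maximization of weakly modular functions: Guarantees of multi-stage algorithms, tractability, and hardness. arXiv:1805.11251.
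- Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*
- Skowron, P. (2017). FPT approximation schemes for maximizing submodular functions. *Inform. Comput.*
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*

# Appendices

## A Approximation Scheme

### A.1 Proof of Lemma 1

The case $x=0$ is trivial, so assume $\|x\|=1$. Define $m(S):=\|x_S\|^2+|S|/k$. For $U\subseteq\mathrm{supp}(x)$, call a nonempty $S\subseteq U$ *closed in $U$* if
$$\|(Hx_S)_{U\setminus S}\|\le\eta\,m(S).$$

**Finding a Closed Set.** We claim that every nonempty $U$ has a closed subset that Grow lists with probability at least $d^{-1}(\eta/4\kappa)^{2k}$.

Consider an ideal process that starts at a fixed $j_1\in U$. While its current set $S$ is not closed, it adds $j\in U\setminus S$ with probability proportional to $(Hx_S)_j^2$. It terminates because $U$ itself is closed.

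Fix a complete path $\gamma=(j_1,\dots,j_s)$ of positive probability. Let $S_i=\{j_1,\dots,j_i\}$, let $q_i$ be the probability of the step from $S_i$ to $S_{i+1}$, and let $q(\gamma)=\prod_{i<s}q_i$. For $i<s$ the set $S_i$ is not closed, so
$$(Hx_{S_i})_{j_{i+1}}^2\ge q_i\eta^2m(S_i)^2.\tag{A.1}$$

The first $s$ choices of Grow equal $\gamma$ with probability $d^{-1}\mathbb E\Psi(g)$, where
$$\Psi(g):=\prod_{i<s}\frac{|(Hg_{S_i})_{j_{i+1}}|^2}{\kappa^2\|g_{S_i}\|^2}.$$
The density of $g$ is proportional to $e^{-\|g\|^2}$. Put $g'=g+\sqrt k\,x$. A change of variables and Jensen's inequality give
$$\mathbb E\Psi(g)=\mathbb E\big[\Psi(g')\,e^{-k-2\sqrt k\,\mathrm{Re}(x^\top g)}\big]\ge\exp\big(-k+\mathbb E\log\Psi(g')\big).$$

The average of $\log|a+re^{\mathrm i\theta}|$ over $\theta$ is $\log\max\{|a|,r\}$. Each $(Hg_S)_j$ is invariant in law under complex rotations. Therefore
$$\mathbb E\log|(Hg'_{S_i})_{j_{i+1}}|^2\ge\log\big(k\,(Hx_{S_i})_{j_{i+1}}^2\big).$$
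By concavity of the logarithm, $\mathbb E\log\|g'_{S_i}\|^2\le\log(k\,m(S_i))$. Combining these bounds with (A.1) and $m(S_i)\ge i/k$ yields
$$\mathbb E\Psi(g)\ge e^{-k}q(\gamma)\prod_{i<s}\frac{\eta^2}{\kappa^2}\cdot\frac ik\ge q(\gamma)\Big(\frac{\eta}{e\kappa}\Big)^{2k},$$
where we used $\prod_{i<s}(i/k)\ge k!/k^k\ge e^{-k}$.

Some closed set is the outcome of the ideal process with probability at least $2^{-k}$. The paths ending at that set correspond to disjoint events for Grow. Summing over them and using $2e^2<16$ proves the claim.

**Forming the Partition.** Start with $U=\mathrm{supp}(x)$ and repeatedly remove a set given by the claim. This partitions the support into pieces $P_1,P_2,\dots$. For any union $T$ of pieces later than $P_i$, closedness and Cauchy–Schwarz give
$$|\langle x_{P_i},x_T\rangle_H|\le\eta\,m(P_i).$$
Assign the pieces to $O_1$ and $O_2$ in any way, and take $T$ to be the later pieces on the side opposite to $P_i$. Then
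$$|\langle x_{O_1},x_{O_2}\rangle_H|\le\eta\sum_im(P_i)\le2\eta.$$

If some piece has size at least $k/3$, let $O_1$ be that piece. Otherwise, add pieces to $O_1$ until its size reaches $k/3$ or none remain; in this case $|O_1|\le2k/3$. In both cases $|O_2|\le2k/3$. ∎

### A.2 Proof of Lemma 2

Start from the point mass $\pi_0$ at $0$. For $t=0,\dots,M-1$, let $u_t=\mathbb E_{\pi_t}y$, let $y_t$ be the solver's answer to $u_t$, and put
$$G_t:=f_{u_t}(y_t)-\mathbb E_{\pi_t}f_{u_t}(y).$$
Expanding the square gives, for $\theta\in[0,1]$,
$$\Phi\big((1-\theta)\pi_t+\theta\delta_{y_t}\big)=\Phi(\pi_t)+\theta G_t-\theta^2\|y_t-u_t\|_H^2.$$
Let $\pi_{t+1}$ be the mixture with the best $\theta$.

We always have $0\le\Phi(\pi_t)\le F^*-\|u_t\|_H^2$, so $\|u_t\|_H\le\sqrt{F^*}$. By (3), every $k$-sparse $y$ satisfies $b^\top y\le\sqrt{F^*}\|y\|_H$. Consequently,
$$f_{u_t}(y)\le4\sqrt{F^*}\|y\|_H-\|y\|_H^2\le4F^*.$$
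Since $y_t$ is a fit, $\|y_t\|_H^2=f_{u_t}(y_t)\le4F^*$. Hence $\|y_t-u_t\|_H^2\le9F^*$.

Comparing each step with the choice $\theta=\eta$, we obtain
$$F^*\ge\Phi(\pi_M)\ge\sum_{t<M}(\eta G_t-9\eta^2F^*).$$
Thus the index $t$ with the smallest $G_t$ has $G_t\le10\eta F^*$. For this $t$, set $\pi=\pi_t$, $u=u_t$, and $p_j=(Hu)_j^2/\|Hu\|^2$. If $Hu=0$, let $p$ be uniform.

Let $y$ be supported on $P\in\mathcal Y$. The solver's guarantee gives
$$f_u(y)\le f_u(y_t)+4\eta F^*\le\Phi(\pi)-\|u\|_H^2+14\eta F^*.$$
Since $\|Hu\|^2\le\kappa\|u\|_H^2$, we also have
$$2\langle u,y\rangle_H\le2\sqrt{\kappa\,p(P)}\,\|u\|_H\|y\|\le\|u\|_H^2+\kappa\,p(P)\|y\|^2.$$
Adding the last two inequalities proves the lemma. ∎

### A.3 Proof of Theorem 1

**Correctness.** We use induction on $k$. Apply Lemma 1 to $x^*$, and let $O=O_1\cup O_2$ be its support. By induction, some solver call in Step 3 fails with probability at most $1/6$. If $|O_1|>2k/3$, then $O_1\notin\mathcal C$ with probability at most $e^{-2}<1/6$. Assume that neither failure occurs.

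*Case 1: $p_s(O)>\eta/\kappa$ for some $s\in\Sigma$.* Each draw in Step 5 lies in $O$ with probability at least $\eta/(\kappa|\Sigma|)$. For $j\in O$, the contracted optimum is $F^*-F(\{j\})$. A successful recursive call therefore yields value at least $(1-\xi)F^*$. By induction, all repetitions fail with probability at most $e^{-2}<1/6$.

*Case 2: $p_s(O)\le\eta/\kappa$ for all $s\in\Sigma$.* Let $s_i$ be the least element of $\Sigma$ that is at least $|O_i|$. Then $O_i$ belongs to the family used for $s_i$, and $s_1+s_2\le k+2\eta k/\kappa$. By Lemma 1 and $\|x^*\|^2\le F^*$,
$$f(x^*_{O_1})+f(x^*_{O_2})=F^*+2\langle x^*_{O_1},x^*_{O_2}\rangle_H\ge(1-4\eta)F^*.$$
Lemma 2 now gives
$$\Phi(\pi_{s_1})+\Phi(\pi_{s_2})\ge(1-4\eta)F^*-\eta\|x^*\|^2-28\eta F^*\ge(1-33\eta)F^*.$$
By (4), Step 4 examines a set $S$ with $|S|\le s_1+s_2$ and $F(S)\ge(1-33\eta)F^*$. The entries discarded from $x^S$ have squared norm at most $(2\eta/\kappa)\|x^S\|^2$. By (3), discarding them loses at most $2\eta F(S)$. The recorded value is therefore at least $(1-35\eta)F^*=(1-\xi)F^*$.

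The total failure probability is at most $1/2$.

**Running Time.** Put $Z=(C\kappa/\xi)^2$. We have $|\Sigma|\le\min\{k,\kappa/\eta\}+3$. For a sufficiently large $C$, Step 5 makes at most $Z/3$ recursive calls and Step 3 makes at most $Z^2$. The remaining work, including the base case, is at most $Z^{k+3}D/3$ for a fixed polynomial $D=D(d)$.

We prove by induction that the time is at most $Z^{k+3}D$. For $k\ge9$ it is at most
$$\frac Z3\cdot Z^{k+2}D+Z^2(35^2Z)^{2k/3+3}D+\frac13Z^{k+3}D.$$
Take $C$ large enough that $35^2\le Z^{1/10}$. The middle term is then at most $\frac13Z^{11k/15+27/5}D$, which is at most $\frac13Z^{k+3}D$ for $k\ge9$. This completes the induction.

If $Z<d$, the factor $Z^3$ is polynomial in $d$. If $Z\ge d$, exhaustive search already meets the stated bound. ∎

## B Proof of Theorem 2

Choose $w>\omega$ and an integer $t\ge1$ with $2w/3+2w/t\le c$. Keep $\eta=\xi/35$.

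Call a pair $i\ne j$ an *edge* if $|H_{ij}|>\eta/k$, and a *strong edge* if $|H_{ij}|>\sqrt\eta/(2k)$. Every strong edge is an edge. Each row of $H$ has norm at most $\kappa$, so the two graphs have maximum degrees at most
$$D_0=(k\kappa/\eta)^2\qquad\text{and}\qquad D_1=4k^2\kappa^2/\eta.$$

We modify Algorithm 1 as follows. Omit Step 2. For $s\le2k/3$, build the solver from Theorem 1. For $s>2k/3$, let the family consist of $\emptyset$ and all connected sets of size at most $s$.

In the correctness proof, take the pieces to be the connected components of $\mathrm{supp}(x^*)$, and group them as in Appendix A.1. Then
$$|\langle x^*_{O_1},x^*_{O_2}\rangle_H|\le\frac\eta k\|x^*\|_1^2\le\eta\|x^*\|^2,$$
and a part larger than $2k/3$ is connected. So Appendix A.3 applies once we provide an $\eta$-solver for connected sets. To describe it, write $f,b,F$ for the data of $f_u$, and let $V$ be the optimal $s$-sparse value.

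**Coefficients.** For a set $A$, let $y(A)$ be the sum of the fits on its strong components. Let $P$ be connected with $|P|\le s$. Write $H_{PP}=K+E$, where $K$ is the block-diagonal part given by the strong components. Then $K\succeq I$ and $\|E\|\le\sqrt\eta/2$.

On $P$ we have $y(P)=x^P+K^{-1}Ex^P$, so $\|y(P)\|^2\le2F(P)$. Also $H_{PP}(y(P)-x^P)=Ey(P)$. By (3),
$$F(P)-f(y(P))\le\|Ey(P)\|^2\le\eta V/2.\tag{B.1}$$

**Three Lists.** Shrink each strong component of $P$ to a node weighted by its size, and take a rooted spanning tree. Repeatedly select a lowest node whose remaining subtree weighs more than $k/t$, and discard that subtree. If no node is selected, select the root. At most $t$ nodes are selected. Deleting them leaves trees of weight at most $k/t$, each adjacent to a selected node.

Let $A_0$ be the union of the selected strong components, and let $a_0=|A_0|$. Assign each remaining tree to the currently lightest of three sets $A_1,A_2,A_3$. Then
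$$y(P)=\sum_{i=0}^3y(A_i),\qquad a_i:=|A_i|\le\frac{k-a_0}3+\frac kt\quad(i=1,2,3).$$

There are at most $d^t(kD_1)^{a_0}$ choices for $A_0$, since it grows along strong edges from at most $t$ roots. Given $A_0$, there are at most $(kD_0)^{a_i}$ choices for $A_i$, since it grows along edges from $A_0$. Enumerate $A_0$ and all sizes that satisfy the displayed bounds and $\sum_ia_i\le s$. For each choice, form the three lists.

**Triangle Detection.** Every triple from the lists gives an $s$-sparse vector $\sum_{i=0}^3y(A_i)$, even if the sets overlap. Its value under $f$ is a sum of three weights, each depending on only two of $A_1,A_2,A_3$.

Let $\Gamma=\max_jb_j^2$, and return $0$ if $\Gamma=0$. Since $\|y(A)\|^2\le k\Gamma$, each weight is $O(k\kappa\Gamma)$ in absolute value. Round the weights down to multiples of $\eta\Gamma/(6\kappa)$. As $V\ge\Gamma/\kappa$, this changes any total by at most $\eta V/2$.

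For each of the $O(k\kappa^2/\eta)^3$ triples of rounded weights, use matrix multiplication to search for a triangle with those weights. Take the best triangle found and refit on its support. By (B.1), this is an $\eta$-solver.

**Running Time.** Apart from a constant independent of $k$, the exponent of $1/\eta$ in the solver's time is at most
$$a_0+2w\Big(\frac{k-a_0}3+\frac kt\Big)\le ck.$$
For $s\le2k/3$, Theorem 1 has exponent at most $4k/3\le ck$. Step 5 makes $O(k\kappa/\xi)$ calls, because $|\Sigma|\le k+3$. Thus
$$T(k)\le O(k\kappa/\xi)\,T(k-1)+(2k\kappa)^{O(k)}\xi^{-ck}\,\mathrm{poly}(d/\xi).$$
Since $c>1$, this gives $T(k)\le(2k\kappa)^{O(k)}\xi^{-ck}\mathrm{poly}(d/\xi)$. If $1/\xi<d$, the last factor is $\mathrm{poly}(d)$. Otherwise, use exhaustive search. ∎

## C Time–Accuracy Trade-off

### C.1 Proof of Theorem 3

Set
$$\tau:=\epsilon\max\Big\{1,\Big(\frac Q{\kappa+16\chi^2}\Big)^{1/3}\Big\},\qquad L:=\lceil4\kappa\Lambda/\tau\rceil.$$
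Note that $\epsilon\le\tau\le\Lambda$. We call the following procedure with $B=\emptyset$ and return the best recorded point.

> **Algorithm 2:** Search$(B)$
>
> 1. Compute and record the minimizer $z$ of $l$ supported on $B$. Let $g=\nabla l(z)$.
> 2. If $\tau>\epsilon$, consider $q(v):=-g^\top v-\frac12v^\top\nabla^2l(z)v$ over vectors with at most $k-|B|$ nonzeros outside $B$. Contract $B$ and apply Theorem 1 with $\xi=\epsilon/(6\tau)$. Record $z+v$ for the resulting fit $v$.
> 3. If $|B|<k$ and $g\ne0$, repeat $L$ times: draw $j$ with probability $g_j^2/\|g\|^2$ and call Search$(B\cup\{j\})$.

In Step 2, $q=\frac\mu2f$ for the quadratic instance with $H=\nabla^2l(z)/\mu$ and $b=-g/\mu$. Also, $g_B=0$.

Let $O=\mathrm{supp}(x^*)$. We show by downward induction on $|B|$ that, for $B\subseteq O$, the call records an $\epsilon$-error solution with probability at least $1/2$. Put $\Delta=l(z)-l(x^*)$.

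*Case 1: $\Delta>\tau$.* Strong convexity on $O$ gives $\|g_O\|^2\ge2\mu\Delta$. Smoothness gives $\|g\|^2\le2\nu(\Delta+\tilde l)$. Each draw therefore lies in $O\setminus B$ with probability at least
$$\frac{\Delta}{\kappa(\Delta+\tilde l)}\ge\frac\tau{2\kappa\Lambda}.$$
By induction, all $L$ repetitions fail with probability at most $e^{-1}$.

*Case 2: $\Delta\le\tau$.* If $\tau=\epsilon$, then $z$ suffices. Otherwise $\tau^3=\epsilon^2\Lambda/(\kappa+16\chi^2)$. For $\|v\|^2\le4\tau/\mu$, Taylor's theorem gives
$$|l(z)-l(z+v)-q(v)|\le\frac\rho6\|v\|^3\le\frac{4\chi\tau^{3/2}}{3\sqrt\Lambda}\le\frac\epsilon3.\tag{C.1}$$

Let $\hat v$ maximize $q$ over the feasible vectors. We first show $q(\hat v)\le2\tau$. If not, choose $\theta\in(0,1)$ with $q(\theta\hat v)=(2\theta-\theta^2)q(\hat v)=2\tau$. By (3),
$$\tfrac\mu2\|\theta\hat v\|^2\le\theta^2q(\hat v)\le2\tau.$$
Then (C.1) shows that the $k$-sparse point $z+\theta\hat v$ improves on $z$ by at least $2\tau-\epsilon/3>\Delta$. This contradicts the optimality of $x^*$.

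Hence the fit $v$ of Step 2 satisfies $\|v\|^2\le4\tau/\mu$. With probability at least $1/2$, it also satisfies $q(v)\ge q(\hat v)-\epsilon/3$. The vector $v^*=x^*-z$ is feasible, and $\|v^*\|^2\le2\Delta/\mu$ because $x^*$ minimizes $l$ on $O$. Applying (C.1) to $v$ and $v^*$ gives
$$l(z)-l(z+v)\ge q(v^*)-2\epsilon/3\ge\Delta-\epsilon.$$

**Cost.** There are at most $L^i$ calls at depth $i$, and each makes at most two queries. We have
$$L=O\big(\kappa Q^{2/3}\min\{Q,\kappa+\chi^2\}^{1/3}\big).$$
Step 2 runs only if $Q>\kappa+16\chi^2$. At depth $i$ it takes time $(6C\kappa\tau/\epsilon)^{2(k-i)}\mathrm{poly}(d)$, and $(6C\kappa\tau/\epsilon)^2=O(\kappa^{4/3}Q^{2/3})$. For large enough $C'$, both this base and $L$ are at most $\beta/4$. Summing over $i$ proves the theorem. ∎

### C.2 Proof of Corollary 1

Choose $c'>2\omega/3$ with $c'/(1+c')\le c$. Run Algorithm 2 with $\tau=\epsilon Q^{1/(1+c')}$, using Theorem 2 with exponent $c'$ in Step 2. The left side of (C.1) is now zero, so correctness follows as before. Both $L/\kappa$ and $\xi^{-c'}$ are $O(Q^{c'/(1+c')})$, which gives the running time. ∎

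## D Hardness

### D.1 Proof of Theorem 4

**Construction.** Let $\psi(s)=\max\{0,1-s\}^3$ and $\phi(z)=\psi(\|z\|^2)$. Then
$$\nabla^2\phi(z)=2\psi'(\|z\|^2)I+4\psi''(\|z\|^2)zz^\top.$$
The norm and the Lipschitz constant of this Hessian are bounded by an absolute constant $C_0\ge1$ in every dimension. Set
$$r=\sqrt{t/2},\qquad d=\Big\lfloor t\Big(\frac{\chi Q}{6C_0}\Big)^{2/3}\Big\rfloor,\qquad a=\frac dQ,\qquad\epsilon=\frac a2,\qquad\Lambda=\frac d2.$$
For large $Q$ we have $d\ge c_0t(\chi Q)^{2/3}$ with $c_0=\frac12(6C_0)^{-2/3}$. The claimed bound is negative if $d\le k$, so assume $d>k$. For each $k$-set $O\subseteq[d]$, define
$$l_0(x)=\tfrac12\|x-\mathbf 1\|^2,\qquad l_O(x)=l_0(x)-a\,\phi\Big(\frac{x-\mathbf 1_O}r\Big).$$

**Parameters.** We have $\|\nabla^2l_O-I\|\le aC_0/r^2=O(\chi^{2/3}Q^{-1/3})$. For large $Q$ this is at most $\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$. So $l_O$ is globally strongly convex with $\mu\ge1/2$ and condition number at most $\kappa$. It also follows that $a\le k$.

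Since $l_O\ge-a$ and $l_O(\mathbf 1_O)=(d-k)/2-a$, we have $\tilde l+\epsilon\le\Lambda$. Moreover, $\Lambda/\epsilon=Q$. With $\rho=aC_0/r^3$,
$$\frac{\rho\sqrt\Lambda}{\mu^{3/2}}\le\frac{2^{5/2}C_0(d/t)^{3/2}}Q\le\chi.$$

**Queries.** Let $N_O$ be the open ball of radius $r$ around $\mathbf 1_O$. If $N_O$ and $N_{O'}$ intersect, then $2|O\setminus O'|<4r^2=2t$, so $|O\cap O'|\ge k-t+1$. Hence, for any fixed point $x$ and uniformly random $O$,
$$\Pr[x\in N_O]\le\binom k{k-t+1}\Big(\frac kd\Big)^{k-t+1}\le2^k\Big(\frac kd\Big)^{k-t+1}.$$

Fix the randomness of an algorithm that makes at most $T$ queries, and run it on $l_0$. A set query $S$ is answered at the point $\mathbf 1_S$. The queries and the output thus determine at most $T+1$ points.

Outside $N_O$, the functions $l_O$ and $l_0$ have the same value, gradient, and Hessian. In particular, if $\mathbf 1_S\notin N_O$, then $\mathbf 1_S$ also minimizes $l_O$ on $S$. If all the points avoid $N_O$, the run on $l_O$ is therefore identical. A $k$-sparse output $x$ then satisfies
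$$l_O(x)=l_0(x)\ge(d-k)/2=l_O(\mathbf 1_O)+2\epsilon,$$
so the algorithm fails. Averaging over its randomness gives $(T+1)2^k(k/d)^{k-t+1}\ge1/2$, as required. ∎

### D.2 Proof of Theorem 5

Let $G$ be a graph on $n$ vertices, and let $k\ge2$. By adding isolated vertices, assume that $n\ge k^2$ is a perfect square. Let $W$ be the symmetric matrix with an independent uniform sign on each edge and zeros elsewhere.

**Conditioning.** For a unit vector $v$, Hoeffding's inequality gives $\Pr[|v^\top Wv|>4\sqrt n]\le2e^{-4n}$. The unit sphere has a $1/4$-net of size at most $9^n$, and $\|W\|$ is at most twice the maximum of $|v^\top Wv|$ on this net (Vershynin, 2018, Chapter 4). Therefore
$$\Pr[\|W\|>8\sqrt n]\le2(9e^{-4})^n\le e^{-n}.$$

Fix a rational $\zeta$ with $0<\zeta\le\frac{\kappa-1}{\kappa+1}$. Define
$$\lambda=\frac\zeta{8\sqrt n},\qquad H=I-\lambda W,\qquad l(x)=x^\top Hx-2\,\mathbf 1^\top x.$$
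If $\|W\|\le8\sqrt n$, the spectrum of $H$ lies in $[1-\zeta,1+\zeta]$, so its condition number is at most $\kappa$. A Cholesky factorization then expresses $l$ as a square loss plus a constant.

**Gap.** For $|S|=k$, let $F(S)$ be the largest decrease in $l$ achievable on $S$. Since $\lambda k\le1/8$,
$$F(S)=\mathbf 1^\top(I-\lambda W_{SS})^{-1}\mathbf 1=\sum_{i\ge0}\lambda^i\,\mathbf 1^\top W_{SS}^i\mathbf 1.$$
The $i$-th term is at most $\lambda^ik(k-1)^i$, with equality if $S$ is a clique whose signs are all positive. Such a clique has value
$$F_1:=\frac k{1-\lambda(k-1)}\le2k.$$
If $S$ is not a clique, the term $i=1$ is smaller by at least $2\lambda$. Hence $F(S)\le F_1-2\lambda$.

**Reduction.** Set $\xi=\lambda/(2k)$, $\epsilon=\lambda$, and $\Lambda=n/(1-\zeta)+\lambda$. When $\|W\|\le8\sqrt n$, this $\Lambda$ is valid because $\tilde l\le\mathbf 1^\top H^{-1}\mathbf 1\le n/(1-\zeta)$. Thus
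$$1/\xi=O(k\sqrt n)\qquad\text{and}\qquad Q=O(n^{3/2}).$$

Run the assumed algorithm up to its time bound, extend the returned support to $k$ elements, and accept if this set is a clique of $G$. This procedure never accepts incorrectly.

Suppose that $G$ has a $k$-clique. With probability at least $2^{-\binom k2}-e^{-n}\ge2^{-\binom k2-1}$, that clique has only positive signs and $\|W\|\le8\sqrt n$. On this event, a successful run of either algorithm attains value at least $F_1-\lambda$, so it finds a clique. Repeating $2^{\binom k2+3}$ times gives success probability at least $1-e^{-2}$. Substituting the bounds on $1/\xi$ and $Q$ gives the two running times. ∎
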